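# The Minimax Constant of Poisson Matrix Completion at High Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $d_1\times d_2$ matrix, $d_1\le d_2$, from Poisson counts of about $m$ randomly chosen entries. The entries lie in $[\beta,\alpha]$ and the nuclear norm is at most $\alpha\sqrt{rd_1d_2}$. Earlier work gives the order of the error, and we find its leading constant. When the counts are high and a small fraction of the entries is sampled, the minimax mean square error per entry is asymptotic to
$$\frac{(\alpha-\beta)(\alpha\sqrt r-\beta)}{\sqrt{8e}}\sqrt{\frac{d_2}{m}},$$
for every $r\ge1$ and every aspect ratio. We also find the constant when at least 40% of the entries are sampled, and determine it within 3% in between. The bounds are non-asymptotic and allow $\beta=0$. For $\alpha\ge2\beta$, the Poisson noise costs only a factor $1+O(1/\alpha)$. The upper bound is attained by a Kaczmarz-type filter with a time-varying preconditioner.

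## I. Introduction

Count data in imaging and network monitoring are often modeled as Poisson observations of an approximately low-rank matrix, with some entries missing. Cao and Xie [1], [2] analyzed this problem by extending the theory of one-bit matrix completion [3]. For $\alpha=2\beta\ge1$, their main theorem bounds the mean square error (MSE) per entry of constrained maximum likelihood by a multiple of
$$\alpha^2\big(\alpha+\log(d_1d_2)\big)\sqrt{rd_2/m}.$$
Their lower bound has order $\alpha^{3/2}\sqrt{rd_2/m}$.

Related work has concentrated on rates. Lafond [4] treated exponential families with a low-rank natural parameter. Singular value thresholding was analyzed in [5], [6], and logarithmic factors were removed for several penalized estimators in [7]. For exact recovery of incoherent matrices, the optimal order of the sample size is obtained in [8]. The work closest to ours is that of McRae and Davenport [9], who found the minimax rate for low-rank Poisson intensities up to a constant. They separated the error caused by the noise from the error caused by missing entries. Their spectral norm bound, combined with a standard argument, already removes the logarithmic factor in [1] once $m/d_2$ exceeds a power of $\log d_2$. Exact constants are known for families of thresholding rules in fully observed white-noise denoising [10], [11].

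In this paper we determine the leading constant of the minimax risk, over all estimators, on the class considered in [1]. The main new ingredient is a sharp inequality for estimating a vector from randomly sampled coordinates (Lemma 4). It implies that a very simple configuration is asymptotically the hardest: groups of identical rows, of such a size that a group receives on average half an observation per column. A second ingredient (Lemma 6) shows that noise and missing entries compete for the same nuclear norm, so that their effects combine in quadrature.

Several tools come from elsewhere. Our filter is a preconditioned form of the randomized Kaczmarz iteration [12]. Rows and columns with large residuals are set aside in [13]. Estimating a Gram matrix from sparse samples is the subject of [14], and our use of Grothendieck's inequality for sparse data follows [15]. The lower bound hides independent values in small blocks, as in [16], [9]; we only optimize that construction.

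Section II describes the model, Section III states the bounds, Section IV gives the estimator, and Section V evaluates the constants. The proofs are in the appendices.

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_{a\to b}$ for the operator norm from $\ell_a$ to $\ell_b$. The all-ones matrix is $\mathbf 1$, and $\operatorname{clip}$ truncates every entry to $[-1,1]$. The operator $D_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. A partial isometry is a matrix whose nonzero singular values equal one.

## II. Formulation

Let $2\le d_1\le d_2$, $0\le\beta<\alpha$ and $r\ge1$. The unknown matrix $M$ belongs to
$$\mathcal S=\Big\{M\in\mathbb R^{d_1\times d_2}:\ \|M\|_*\le\alpha\sqrt{rd_1d_2},\ \ \beta\le M_{ij}\le\alpha\Big\}.$$
Each index enters a set $\Omega$ independently with probability $p=m/(d_1d_2)$. We observe $\Omega$ and independent counts $Y_{ij}\sim\text{Poisson}(M_{ij})$ for $(i,j)\in\Omega$. The minimax risk is
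$$R^*=\inf_{\widehat M}\sup_{M\in\mathcal S}\frac{\mathbb E\|\widehat M-M\|_F^2}{d_1d_2},$$
where randomized estimators are allowed.

Fix any $p_0<1$, for instance $0.99$, and assume $p\le p_0$. The letters $c,C$ denote positive constants that depend only on $p_0$ and may change from line to line. Put
$$h=\frac{\alpha-\beta}2,\qquad \rho=\alpha\sqrt r-\beta,\qquad \theta=\frac\rho h\sqrt{\frac{d_2}m},\qquad t=-\log(1-p).$$
Note that $\rho\ge2h$. If $\alpha\ge2\beta$, then $\theta\le4\sqrt{rd_2/m}$. Finally, define
$$\psi(t)=\max_{x\ge1}\sqrt x\,e^{-xt}=\begin{cases}(2et)^{-1/2},&t\le1/2,\\ e^{-t},&t\ge1/2,\end{cases}$$
and
$$\kappa(p)=\tfrac12\sqrt p\,\psi(t),\qquad \underline\kappa(p)=\tfrac12\max_{x\in\{1,2,\dots\}}\sqrt{xp}\,(1-p)^x.$$
The two constants differ only in whether $x$ must be an integer.

## III. Performance Bounds

**Theorem 1 (Upper bound).** *Suppose $\alpha\ge1$ and $m\ge d_1\log^2d_2$. For every $M\in\mathcal S$, the output $\widehat M$ of Algorithm 2 satisfies*
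$$\frac{\mathbb E\|\widehat M-M\|_F^2}{d_1d_2}\le\big(1+C\theta^{1/12}\big)\sqrt{\kappa(p)^2(\alpha-\beta)^2+C\alpha}\;\,(\alpha\sqrt r-\beta)\sqrt{\frac{d_2}m}.\tag{1}$$

The proof has three steps. First, a preliminary estimate is accurate outside a few rows and columns, which can be identified from the data. Second, these rows and columns form two thin blocks, whose Gram matrices can be estimated well even though their entries cannot. Third, given its Gram matrix, a thin block can be completed with the sharp constant.

*Remark 1.* The bound of [1, Theorem 1] is below the trivial bound $(\alpha-\beta)^2$ only if $m\ge rd_2\log^2(d_1d_2)$. The condition $m\ge d_1\log^2d_2$ is weaker than this. Unlike [1], we bound the expected error, and our estimator is not the maximum likelihood estimator.

**Theorem 2 (Lower bound).** *If $\theta\le1$, then*
$$R^*\ge\big(1-\sqrt\theta\big)\,\underline\kappa(p)\,(\alpha-\beta)(\alpha\sqrt r-\beta)\sqrt{\frac{d_2}m}.$$
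*This remains true if the sampled entries are observed without noise.*

The proof spends the nuclear norm on groups of identical rows with random entries $\alpha$ or $\beta$, and counts the columns in which a group is not observed. Combining the two theorems gives the constant.

**Corollary 1.** *Consider any sequence of problems satisfying the assumptions of Theorem 1, with $\theta\to0$ and $\alpha/(\alpha-\beta)^2\to0$.*

1. *If $p\to0$, then*
$$R^*=(1+o(1))\,\frac{(\alpha-\beta)(\alpha\sqrt r-\beta)}{\sqrt{8e}}\sqrt{\frac{d_2}m}.$$
2. *If $p\ge1-e^{-1/2}\approx0.393$, then*
$$R^*=(1+o(1))\,\frac{(1-p)(\alpha-\beta)(\alpha\sqrt r-\beta)}{2\sqrt{d_1}}.$$
3. *In all cases, the ratio of $R^*$ to $\kappa(p)(\alpha-\beta)\rho\sqrt{d_2/m}$ has its limit points in $[0.97,1]$.*

*Remark 2.* The intensity may grow arbitrarily slowly with the dimensions. For fixed $\alpha\ge\max\{1,2\beta\}$, as $p,\theta\to0$, all limit points of $R^*/(\rho\sqrt{d_2/m})$ lie between $(\alpha-\beta)/\sqrt{8e}$ and $(\alpha-\beta)/\sqrt{8e}+C$. Thus the leading term of the risk has order $\alpha^2$ and the correction has order at most $\alpha$. There is no term of order $\alpha^{3/2}$.

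*Remark 3.* For noiseless observations, the same proof with the noise level $\nu$ below set to zero gives (1) without the term $C\alpha$. Corollary 1 therefore also holds for noiseless completion over $\mathcal S$, for any $0\le\beta<\alpha$.

*Remark 4.* We do not determine the exact constant at fixed intensity, and we do not close the 3% gap for intermediate $p$. The exponent $1/12$ is not optimized, and the remainder in (1) is small only for very large problems.

## IV. Algorithms

We estimate the normalized matrix $X=(M-\frac{\alpha+\beta}2\mathbf 1)/h$, whose entries lie in $[-1,1]$. Let $\nu=5\alpha/h^2$. Call the problem *regular* if $\nu\le1$ and $\theta\le8^{-12}$. Set $\varepsilon=\theta^{1/12}$ in the regular case and $\varepsilon=1/8$ otherwise, and let
$$t'=(1-4\varepsilon)t,\qquad g=\max\Big\{1,\frac1{2t'}\Big\},\qquad a_0=\tfrac12e^{-gt'},\qquad\zeta=8\nu+\varepsilon.$$
Then $\psi(t')=\sqrt g\,e^{-gt'}$.

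**Splitting the data.** Attach to each index a unit-rate Poisson process on $[0,t]$, conditioned to be nonempty if the index is in $\Omega$ and empty otherwise. Since $p=1-e^{-t}$, these are unconditionally independent Poisson processes. Divide $[0,t]$ into four intervals of length $\varepsilon t$ and a fifth of length $t'$, which we identify with $[0,t']$. Let $\Omega_\ell$ be the set of indices with a point in interval $\ell$, and let $p_\ell$ be its inclusion probability. By concavity, $p_1=\dots=p_4\ge\varepsilon p$ and $p_5\ge p/2$.

Assign each unit of the count $Y_{ij}$ uniformly at random to one of five parts $Y^{(\ell)}_{ij}$. The parts are independent $\text{Poisson}(M_{ij}/5)$ variables. We obtain five independent samples, with observations
$$y^{(\ell)}_{ij}=\frac1h\Big(5Y^{(\ell)}_{ij}-\frac{\alpha+\beta}2\Big),\qquad(i,j)\in\Omega_\ell,$$
of mean $X_{ij}$ and variance at most $\nu$. For a fixed matrix $P$, an unbiased estimate of $X$ is
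$$[Z_\ell(P)]_{ij}=P_{ij}+p_\ell^{-1}\,\mathbb I_{[(i,j)\in\Omega_\ell]}\big(y^{(\ell)}_{ij}-P_{ij}\big).$$

An index can have several points in the fifth interval. We therefore split $Y^{(5)}_{ij}$ again into parts $Y^{(5,N)}_{ij}$ with probabilities $2^{-N}$, $N\ge1$. The $N$th point receives the *mark* $(5\cdot2^NY^{(5,N)}_{ij}-\frac{\alpha+\beta}2)/h$. These variables are independent of each other and of the point processes. The $N$th has mean $X_{ij}$ and variance at most $2^N\nu$.

**The filter.** For $s\in[0,t']$ and $a\ge0$, define
$$\big(H_s(a),\,b_s(a)\big)=\begin{cases}\big(2e^{g(t'-s)}-1,\ 0\big),&a\le a_0,\\ \big(a^{-(1-2gs)},\ \min\{a,2\sqrt a\}\big),&a>a_0,\ s\le1/(2g),\\ (1,\ 1),&a>a_0,\ s>1/(2g).\end{cases}$$
The third case occurs only if $g=1$. Let
$$\mathcal C_k=\{A\in\mathbb R^{k\times k}:\ A\succeq0,\ A_{ii}\le1/g\text{ for all }i\}.$$
Given $A\in\mathcal C_k$, write $H_s$ and $b_s$ for these functions applied to the matrix $\sqrt A$, and put $\Gamma_s=g\,b_sH_s^{-1/2}$.

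> **Algorithm 1: Filter for one column $x\in\mathbb R^k$, given $A\in\mathcal C_k$**
> 1. Start from $\hat x=0$.
> 2. Visit the points of the column in the fifth interval in order of time. At a point with time $s$, coordinate $i$ and mark $y$, set $\hat x\leftarrow\hat x+(y-\hat x_i)\,\Gamma_s\mathbf e_i$.

The complete estimator uses the thresholds
$$\lambda_1=C_1\varepsilon^{-1}\sqrt{(1+\nu)d_2/p},\qquad\lambda_2=C_1\sqrt{\zeta d_2/p},$$
where $C_1$ is a sufficiently large absolute constant.

> **Algorithm 2: Poisson matrix completion**
> 1. Set $P=\operatorname{clip}D_{\lambda_1}(Z_1(0))$. If the problem is not regular, set $\widehat X=P$ and go to step 5.
> 2. Call a row or column *heavy* if the sum of $(\operatorname{clip}y^{(2)}_{ij}-P_{ij})^2$ over its indices in $\Omega_2$ exceeds $p_2\zeta d_2$. Let $\mathcal I$ and $\mathcal J$ be the sets of heavy rows and heavy columns.
> 3. On $L=\mathcal I^c\times\mathcal J^c$, let $\widehat X$ be $D_{\lambda_2}$ applied to that block of $Z_5(P)$. On $\mathcal I\times\mathcal J$, let $\widehat X=0$.
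> 4. Treat the block $\mathcal I\times\mathcal J^c$, and the transpose of the block $\mathcal I^c\times\mathcal J$, as follows. Let the block be $k\times n$, and let $Z_3,Z_4$ be the corresponding blocks of $Z_3(0),Z_4(0)$. Compute the Frobenius projection $\widehat A$ of $Z_3Z_4^T/(gn)$ onto $\mathcal C_k$. Estimate each column by Algorithm 1 with $\widehat A$.
> 5. Return $\widehat M=\frac{\alpha+\beta}2\mathbf 1+h\operatorname{clip}\widehat X$.

The computation consists of four spectral decompositions, two semidefinite programs and one pass of the filter.

## V. Numerical Example

The table evaluates the two constants. The first three sampling fractions are those used in the experiments of [1].

| $p$ | $0.8$ | $0.5$ | $0.3$ | $0.1$ | $\to0$ |
|---|---|---|---|---|---|
| Upper, $\kappa(p)$ | 0.0894 | 0.1768 | 0.1967 | 0.2089 | 0.2144 |
| Lower, $\underline\kappa(p)$ | 0.0894 | 0.1768 | 0.1917 | 0.2088 | 0.2144 |

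To see why they agree, suppose that $g$ is an integer and that a $k\times n$ block $X'$ consists of orthogonal sign rows, each repeated $g$ times. Then $A=X'X'^T/(gn)$ is the projection that averages within groups, and $\Gamma_s=gA$. The filter copies each observation to its whole group. Without noise, it errs only where a group is unobserved, and no estimator can avoid that error.

## Appendix A: Singular Value Thresholding

The two lemmas in this appendix are variants of standard estimates; compare [5], [9].

**Lemma 1.** *For any matrices with $\|Z-B\|\le\lambda$ and $\operatorname{rank}(B-B')\le j$,*
$$\|D_\lambda(Z)-B\|_F^2\le8j\lambda^2+4\lambda\|B'\|_*.$$

*Proof.* The error $R=D_\lambda(Z)-B$ satisfies $\|R\|\le2\lambda$. Weyl's inequalities give $\sigma_i(D_\lambda(Z))\le\sigma_i(B)$ and $\sum_{i>j}\sigma_i(B)\le\|B'\|_*$. Thus $R$ is the sum of a matrix of rank at most $2j$ and a matrix of nuclear norm at most $2\|B'\|_*$. Hence $\sum_{i>2j}\sigma_i(R)\le2\|B'\|_*$, and the claim follows. ∎

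**Lemma 2.** *Let $\alpha\ge1$ and $\ell\in\{1,\dots,5\}$. Fix a block of indices and a matrix $P$ with entries in $[-1,1]$. Suppose that, within the block, every row and column of $X-P$ has squared norm at most $\omega d_2$. With probability at least $1-1/d_2$, that block of $Z_\ell(P)-X$ has spectral norm at most*
$$C\sqrt{\frac{(\omega+\nu)d_2}{p_\ell}}+\frac C{p_\ell}\Big(\sqrt{\log d_2}+\sqrt\nu\log d_2\Big),$$
*with $C$ absolute.*

*Proof.* Let $q=2\lceil\log(2d_2)\rceil$. By Markov's inequality it suffices to bound the $L^q$ norm of the spectral norm. We use the following consequence of [17, Theorem 1.5], applied to the symmetric dilation. Suppose $W$ has at most $d_2$ rows and columns and independent centered entries bounded by $K$, and the variances in each row and column sum to at most $v$. Then
$$(\mathbb E\|W\|^q)^{1/q}\le C\big(\sqrt v+K\sqrt{\log d_2}\big).\tag{2}$$

Let $\delta_{ij}$ indicate $\Omega_\ell$, and let $\xi_{ij}=\sqrt{5/\alpha}\,(Y^{(\ell)}_{ij}-M_{ij}/5)$. We regard the counts as defined at all indices, independently of $\Omega$. Then
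$$[Z_\ell(P)-X]_{ij}=\Big(\frac{\delta_{ij}}{p_\ell}-1\Big)(X-P)_{ij}+\frac{\sqrt\nu}{p_\ell}\,\delta_{ij}\xi_{ij}.$$
The first term is covered by (2), with $v=\omega d_2/p_\ell$ and $K=2/p_\ell$.

For the second term, $\mathbb E\xi_{ij}^2\le1$. The Poisson moment generating function and $\alpha\ge1$ give $\mathbb Ee^{2|\xi_{ij}|}\le C$. At the cost of a factor 2, multiply the entries $\delta_{ij}\xi_{ij}$ by independent random signs. Split them at the level $K=(p_\ell d_2)^{1/4}$. By (2), the entries of size at most $K$ contribute at most $C(\sqrt{p_\ell d_2}+\log d_2)$.

The spectral norm of the remaining part is at most the largest $\ell_1$ norm of one of its rows or columns. Each such $\ell_1$ norm $S$ satisfies
$$\mathbb Ee^S\le(1+Cp_\ell e^{-K})^{d_2}\le\exp(CK^4e^{-K})\le C.$$
The largest of them therefore has $L^q$ norm at most $C\log d_2$. ∎

## Appendix B: Proofs

Put $\tau=(\rho/h)\sqrt{d_1d_2}$ and $U=\tau\sqrt{d_2/p}=\theta d_1d_2$. The definitions give
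$$p\le t\le Cp,\qquad c/p\le g\le1/p,\qquad c\le a_0\le\tfrac12,\qquad c\le\kappa(p)\le1.$$
Since $\theta\ge2/\sqrt{pd_1}$, the assumptions of Theorem 1 also give
$$\log d_2\le\sqrt{pd_2}\le\theta pd_2,\qquad d_1\le d_2/p\le\theta U.\tag{3}$$

**Lemma 3.** *There is a matrix $\widetilde X$ with $\|\widetilde X\|_*\le\tau$ such that $X-\widetilde X$ has rank at most 2 and entries in $[-3,3]$. Moreover, $\|X\|_*\le2\tau$.*

*Proof.* Let $Q_1,Q_2$ be the projections orthogonal to the constant vectors, and set $\widetilde X=Q_1XQ_2=Q_1MQ_2/h$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Hence
$$\|M\|_*\ge\|(I-Q_1)M(I-Q_2)\|_*+\|Q_1MQ_2\|_*\ge\beta\sqrt{d_1d_2}+h\|\widetilde X\|_*.$$
Each entry of $X-\widetilde X$ is a row mean plus a column mean minus the overall mean of $X$. This gives the rank and entry bounds. Finally, $\|X-\widetilde X\|_*\le\sqrt2\|X\|_F\le\tau$. ∎

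For $\mu\ge0$, define
$$f(\mu)=\frac1{\max\{\sqrt\mu,a_0\}},\qquad\phi(\mu)=\sqrt\mu\;\mathbb I_{[\sqrt\mu>a_0]}.$$

**Lemma 4.** *For every fixed $A\in\mathcal C_k$ and every column $x$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat x-x\|_2^2\le e^{-gt'}\,x^Tf(A)x+C\nu g\operatorname{tr}\phi(A).$$

*Proof.* We first check that for every $a\ge0$ and almost every $s$,
$$\partial_sH_s(a)+g\Big(1+H_s(a)-2b_s(a)\sqrt{H_s(a)}\Big)\le0.\tag{4}$$
Equality holds in the first and third cases of the definition. In the second case, put $u=\log a$ and $\gamma=1-2gs\in[0,1]$. Then (4) reads
$$u+\tfrac12(1+e^{\gamma u})\le b_s(a)\,e^{\gamma u/2}.$$
Let $\chi(w)=e^w-1-w$, which is nonnegative and increases as $w$ moves away from zero. If $b_s(a)=a$, the right side minus the left side is
$$\chi\big((1+\gamma/2)u\big)-\tfrac12\chi(\gamma u).$$
This is nonnegative because $1+\gamma/2\ge\gamma$. If $b_s(a)=2\sqrt a$, then $u>0$, and the left side is at most $e^{u/2}+e^{\gamma u}\le2e^{u/2}e^{\gamma u/2}$. This proves (4).

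The matrices $H_s,b_s,\Gamma_s$ commute, and $\Gamma_sH_s\Gamma_s=g^2b_s^2$. For $s\le1/(2g)$ we have $b_s^2\preceq A$. For larger $s$ we have $g=1$ and $b_s^2\preceq I$. In both cases,
$$(\Gamma_sH_s\Gamma_s)_{ii}\le g,\qquad\operatorname{tr}b_s^2\le C\operatorname{tr}\phi(A).\tag{5}$$

Let $z$ be the error $x-\hat x$ at time $s$, and let $V_s=z^TH_sz$. A point at coordinate $i$ with mark $x_i+\xi$ replaces $z$ by $z-(z_i+\xi)\Gamma_s\mathbf e_i$. Given the past, $\xi$ is centered with variance at most $2^{N_i(s)+1}\nu$, where $N_i(s)$ counts the earlier points at $i$. The expected jump of $V_s$ is therefore at most
$$-2z_i(\Gamma_sH_sz)_i+\big(z_i^2+2^{N_i(s)+1}\nu\big)(\Gamma_sH_s\Gamma_s)_{ii}.$$
Each coordinate receives points at rate one, and $\mathbb E2^{N_i(s)}=e^s\le C$. All these expectations are finite, since the gains are bounded and the number of points has all exponential moments. Summing over $i$ and using (5) and then (4), we obtain
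$$\begin{aligned}\frac d{ds}\mathbb EV_s&\le\mathbb E\,z^T\big(\partial_sH_s-2gb_sH_s^{1/2}+gI\big)z+C\nu g^2\operatorname{tr}\phi(A)\\&\le-g\,\mathbb EV_s+C\nu g^2\operatorname{tr}\phi(A).\end{aligned}$$
The path $H_s$ is continuous, with $H_{t'}=I$ and $H_0\preceq f(A)$. Integrating over $[0,t']$ finishes the proof. ∎

For a $k\times n$ block $X'$, no noise and $A=X'X'^T/(gn)$, summing Lemma 4 over the columns bounds the expected loss by $\psi(t')\sqrt n\,\|X'\|_*$. The next lemma shows that little is lost when $A$ is estimated.

**Lemma 5.** *Suppose the problem is regular. Let $X'$ be a fixed $k\times n$ block of $X$ or $X^T$, and let $\widehat X'$ be its estimate from step 4. There is a partial isometry $O$ of rank at most $k/(g\varepsilon^2)$ such that*
$$\mathbb E\|\widehat X'-X'\|_F^2\le\psi(t')\sqrt{d_2}\,\langle O,X'\rangle+C(\varepsilon+\nu)U+C\varepsilon^{-2}k^{3/2}d_2^{1/2}.$$

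*Proof.* Let $A=X'X'^T/(gn)$, which lies in $\mathcal C_k$, and let $\mathcal E=gn\|\widehat A-A\|_F^2$. We first show that
$$\mathbb E\,\mathcal E\le C\varepsilon^{-1}k^{3/2}d_2^{1/2}.\tag{6}$$
The matrices $W_\ell=Z_\ell-X'$, $\ell=3,4$, are independent. Their entries are independent and centered, with variance at most $\sigma^2=2/(\varepsilon p)$. Since $\widehat A$ is a projection onto a convex set containing $A$,
$$\mathcal E\le\big\langle W_3X'^T+X'W_4^T+W_3W_4^T,\ \widehat A-A\big\rangle.$$
Grothendieck's inequality states that $|\langle B,G\rangle|\le2\|B\|_{\infty\to1}$ whenever $G$ is a Gram matrix of vectors of length at most one. It applies to $G=gA$ and to $G=g\widehat A$. Together with Young's inequality, it gives
$$\mathcal E\le\frac1{gn}\|W_3X'^T+X'W_4^T\|_F^2+\frac8g\|W_3W_4^T\|_{\infty\to1}.$$
The first term has expectation at most $2k^2\sigma^2/g$.

For the second term, let $\epsilon\in\{\pm1\}^k$ be uniformly random. Symmetrization over the rows and the contraction principle [18, Lemma 6.3 and Theorem 4.12] show that, for any fixed bounded symmetric set $\mathcal V\subset\mathbb R^n$,
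$$\mathbb E\sup_{v\in\mathcal V}\|W_\ell v\|_1\le k\sigma\sup_{v\in\mathcal V}\|v\|_2+C\,\mathbb E\sup_{v\in\mathcal V}\langle W_\ell^T\epsilon,v\rangle.$$
Taking the unit ball gives $\mathbb E\|W_4\|_{2\to1}\le k\sigma+C\sigma\sqrt{kn}$. Now condition on $W_4$ and take $\mathcal V=W_4^T\{\pm1\}^k$, whose radius is $\|W_4\|_{2\to1}$. Then
$$\mathbb E\|W_3W_4^T\|_{\infty\to1}\le k\sigma\,\mathbb E\|W_4\|_{2\to1}+C\,\mathbb E\|W_4W_3^T\epsilon\|_1\le C\sigma^2\big(k^2+k\sqrt{kn}\big).$$
Since $\sigma^2/g\le C/\varepsilon$ and $k,n\le d_2$, this proves (6).

Next, for all $\mu,\hat\mu\ge0$,
$$\mu f(\hat\mu)\le\sqrt\mu\;\mathbb I_{[\sqrt\mu>\varepsilon]}+C\varepsilon\sqrt\mu+C\mu^{1/4}|\mu-\hat\mu|,\tag{7}$$
$$\phi(\hat\mu)\le2\sqrt\mu+C(\mu-\hat\mu)^2.\tag{8}$$
To prove (7), put $w=\max\{\sqrt{\hat\mu},a_0\}$. If $\sqrt\mu\le\varepsilon$, then $\mu/w\le C\varepsilon\sqrt\mu$. If $\varepsilon<\sqrt\mu\le w$, then $\mu/w\le\sqrt\mu$. In the remaining case $\mu>a_0^2\ge c$, and
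$$\mu/w-\sqrt\mu\le(\mu-w^2)/w\le|\mu-\hat\mu|/a_0.$$
Inequality (8) is clear unless $\hat\mu>\max\{4\mu,a_0^2\}$. In that case $\sqrt{\hat\mu}\le\hat\mu^2/a_0^3\le C(\mu-\hat\mu)^2$.

Let $(\mu_i,u_i)$ and $(\hat\mu_j,\hat u_j)$ be the eigenpairs of $A$ and $\widehat A$. The weights $\langle u_i,\hat u_j\rangle^2$ are doubly stochastic, and
$$\sum_{i,j}\langle u_i,\hat u_j\rangle^2(\mu_i-\hat\mu_j)^2=\|\widehat A-A\|_F^2.$$
Let $O=\sum u_iv_i^T$, summed over the singular vector pairs of $X'$ with $\sqrt{\mu_i}>\varepsilon$. Its rank is at most $\operatorname{tr}A/\varepsilon^2\le k/(g\varepsilon^2)$. Also $gn\operatorname{tr}\sqrt A=\sqrt{gn}\,\|X'\|_*\le2U$, by Lemma 3. Summing (7) and (8) with the above weights and applying the Cauchy–Schwarz inequality gives
$$gn\operatorname{tr}\big(Af(\widehat A)\big)\le\sqrt{gn}\,\langle O,X'\rangle+C\varepsilon U+C\sqrt{U\mathcal E},$$
$$gn\operatorname{tr}\phi(\widehat A)\le4U+C\mathcal E.$$

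The fifth sample is independent of $\widehat A$. By Lemma 4, summed over the $n$ columns, the expected loss given $\widehat A$ is at most
$$e^{-gt'}gn\operatorname{tr}\big(Af(\widehat A)\big)+C\nu gn\operatorname{tr}\phi(\widehat A).$$
The lemma follows from $\sqrt{U\mathcal E}\le\varepsilon U+\mathcal E/\varepsilon$, the bound (6), $\nu\le1$ and $n\le d_2$. ∎

**Lemma 6.** *Let $\mathcal I,\mathcal J$ be any sets of rows and columns, $k=|\mathcal I|+|\mathcal J|$ and $L=\mathcal I^c\times\mathcal J^c$. Let $O$ be a partial isometry of rank at most $N$, supported on $(\mathcal I\times\mathcal J^c)\cup(\mathcal I^c\times\mathcal J)$. For every $\eta\ge0$,*
$$\langle O,X\rangle+\eta\|\widetilde X_L\|_*\le\sqrt{1+5\eta^2}\;\tau+C\sqrt{kd_2}+2\eta k\sqrt N,$$
*where $\widetilde X_L$ is the block of $\widetilde X$ on $L$.*

*Proof.* Choose $E$ supported on $L$ with $\|E\|\le1$ and $\langle E,\widetilde X\rangle=\|\widetilde X_L\|_*$. Let $B=E-OE^TO$, so that $\|B\|\le2$, and let $\Pi=O^TO$, an orthogonal projection. For a unit vector $v$,
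$$\langle Ov,Bv\rangle=\langle Ov,E(I-\Pi)v\rangle\le\|(I-\Pi)v\|_2.$$
Consequently,
$$\|(O+\eta B)v\|_2^2\le\|\Pi v\|_2^2+2\eta\|(I-\Pi)v\|_2+4\eta^2\le1+5\eta^2.$$
By duality, $\langle O+\eta B,\widetilde X\rangle\le\sqrt{1+5\eta^2}\,\tau$.

The matrix $OE^TO$ is supported on $\mathcal I\times\mathcal J$ and has Frobenius norm at most $\sqrt N$. Since $|\widetilde X_{ij}|\le4$, its inner product with $\widetilde X$ is at most $4\sqrt{N|\mathcal I||\mathcal J|}\le2k\sqrt N$. Finally, on each of the two blocks supporting $O$, the matrix $X-\widetilde X$ has rank at most 2 and Frobenius norm at most $3\sqrt{kd_2}$. Hence $\langle O,X-\widetilde X\rangle\le C\sqrt{kd_2}$. ∎

**Proof of Theorem 1.** Clipping does not increase any entrywise error, and it bounds the total loss by $4d_1d_2$. An event of probability $1/d_2$ therefore contributes at most $4d_1$ to the expected loss.

*The preliminary estimate.* Apply Lemma 2 to $Z_1(0)$ with $\omega=1$, and use (3). With probability at least $1-1/d_2$, we have $\|Z_1(0)-X\|\le\lambda_1$. Lemma 1 with $j=0$ and Lemma 3 then give
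$$\|P-X\|_F^2\le8\lambda_1\tau\le C\varepsilon^{-1}\sqrt{1+\nu}\;U.\tag{9}$$
Suppose the problem is not regular. Since $\varepsilon=1/8$ and $d_1\le U$, the MSE of $\widehat M$ is at most $C\rho\sqrt{(h^2+5\alpha)d_2/m}$. Either $h^2<5\alpha$ or $\theta^{1/12}>1/8$, and in both cases (1) follows. From now on, assume the problem is regular.

*Heavy rows and columns.* Condition on $P$. Fix a row or column, let $F$ be the squared norm of $X-P$ along it, and let $p_2\bar F$ be the mean of its statistic in step 2. Since $\mathbb E(\operatorname{clip}y^{(2)}_{ij}-X_{ij})^2\le\nu$,
$$\bar F\le2F+2\nu d_2,\qquad F\le2\bar F+2\nu d_2.$$
The statistic is a sum of independent variables in $[0,4]$. By the Chernoff bounds, except with probability $\exp(-p_2\zeta d_2/24)$, the row or column is heavy if $\bar F\ge2\zeta d_2$ and is not heavy if $\bar F\le\zeta d_2/2$. By (3),
$$p_2\zeta d_2\ge\varepsilon^2pd_2\ge\varepsilon^{-10}\log d_2\ge8^{10}\log d_2.$$
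With probability at least $1-1/d_2$, this holds for all rows and columns at once. Since $\zeta\ge8\nu$, every heavy one then has $F\ge\zeta d_2/8$, and every other one has $F\le5\zeta d_2$. Together with (9), this gives
$$k:=|\mathcal I|+|\mathcal J|\le\frac{16\|P-X\|_F^2}{\zeta d_2}\le C\varepsilon^{10}d_1.\tag{10}$$
By (3), the two exceptional events so far contribute at most $C\varepsilon U$. We now condition on outcomes of the first two samples outside these events. This fixes $P$, $\mathcal I$ and $\mathcal J$, and leaves the law of the other samples unchanged.

*The four blocks.* On $L$, apply Lemma 2 with $\omega=5\zeta$. By (3) and $\theta,\nu\le\zeta$, that block of $Z_5(P)-X$ has norm at most $\lambda_2$ with probability at least $1-1/d_2$. Lemma 1 with $j=2$ bounds the expected loss on $L$ by
$$4\lambda_2\|\widetilde X_L\|_*+16\lambda_2^2+4d_1\le4\lambda_2\|\widetilde X_L\|_*+C\varepsilon U.$$
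The loss on $\mathcal I\times\mathcal J$ is at most $k^2\le Ck^{3/2}d_2^{1/2}$.

Apply Lemma 5 to the other two blocks. They share no row or column, so their partial isometries combine into a single partial isometry $O$ of rank at most $N=k/(g\varepsilon^2)$. Put
$$\eta=\frac{4\lambda_2}{\psi(t')\sqrt{d_2}}\le C\sqrt\zeta.$$
The total conditional expected loss is at most
$$\psi(t')\sqrt{d_2}\,\Big(\langle O,X\rangle+\eta\|\widetilde X_L\|_*\Big)+C(\varepsilon+\nu)U+C\varepsilon^{-2}k^{3/2}d_2^{1/2}.$$

*Collecting the terms.* We use Lemma 6. Its last term contributes at most $C\varepsilon^{-1}k^{3/2}d_2^{1/2}$, because $\psi(t')\le\sqrt g$ and $\eta\le C$. By (10),
$$\sqrt{kd_2}\le C\varepsilon\tau,\qquad\varepsilon^{-2}k^{3/2}d_2^{1/2}\le C\varepsilon^{13}d_1d_2=C\varepsilon U.$$
The formula for $\psi$ gives $\psi(t')\le(1+C\varepsilon)\psi(t)$. Also $\psi(t)\sqrt{d_2}\,\tau=2\kappa(p)U$ and $\sqrt{1+5\eta^2}\le1+C(\varepsilon+\nu)$. Therefore
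$$\mathbb E\|\operatorname{clip}\widehat X-X\|_F^2\le(1+C\varepsilon)\big(2\kappa(p)+C\nu\big)U.$$
Multiply by $h^2/(d_1d_2)$, and note that $h^2U/(d_1d_2)=h\rho\sqrt{d_2/m}$. Since $\nu\le1$,
$$h^2\big(2\kappa(p)+C\nu\big)^2\le\kappa(p)^2(\alpha-\beta)^2+C\alpha,$$
and (1) follows. ∎

**Proof of Theorem 2.** Let $\bar g$ be an integer attaining the maximum in $\underline\kappa(p)$. Then $\bar g\le\lceil1/(2t)\rceil$, which implies $\bar gp\le1$. Set
$$\Lambda=\frac\rho h\sqrt{\frac{d_1}{\bar g}},\qquad K=\big\lfloor\Lambda-\sqrt\Lambda\big\rfloor.$$
We have $\Lambda\ge(\rho/h)^2/\theta\ge4/\theta$, so $K\ge(1-\sqrt\theta)\Lambda$. Also $K\bar g\le\Lambda\bar g=\theta d_1\sqrt{\bar gp}\le d_1$.

Choose $K$ disjoint groups of $\bar g$ rows, and call the intersection of a group with a column a *cell*. Independently for each cell, let all its entries equal $\alpha$ or all equal $\beta$, with equal probability. Let the other entries equal $\beta$.

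The resulting matrix is $M=\beta\mathbf 1+hB+hS$. Here $B$ is the indicator of the chosen rows, and $S$ is a sign matrix on those rows, of rank at most $K$. Hence
$$\|M\|_*\le\beta\sqrt{d_1d_2}+h\sqrt{\bar gd_2}\,\big(\sqrt K+K\big)\le\beta\sqrt{d_1d_2}+h\Lambda\sqrt{\bar gd_2}=\alpha\sqrt{rd_1d_2},$$
so $M\in\mathcal S$ always.

A cell is unobserved with probability $(1-p)^{\bar g}$. In that case its value is independent of the data, and any estimator has expected squared error at least $h^2$ on each of its entries. Therefore
$$R^*\ge\frac{K\bar g}{d_1}(1-p)^{\bar g}h^2\ge\big(1-\sqrt\theta\big)\,\theta h^2\sqrt{\bar gp}\,(1-p)^{\bar g}.$$
Since $\theta h^2=\frac12(\alpha-\beta)\rho\sqrt{d_2/m}$, this is the stated bound. ∎

**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to compare $\underline\kappa$ with $\kappa$. If $t\ge1/2$, both equal $\frac12\sqrt p\,(1-p)$, which gives part 2.

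If $t<1/2$, then $\kappa(p)=\sqrt{p/(8et)}$, and $\underline\kappa/\kappa$ is the maximum of $\sqrt{ue^{1-u}}$ over $u\in\{2t,4t,\dots\}$. As $p\to0$, this ratio tends to 1 and $\kappa(p)\to1/\sqrt{8e}$, which gives part 1. For every $t<1/2$ the grid meets the interval $[\log2,\,2\log2]$. On that interval $\sqrt{ue^{1-u}}\ge\sqrt{(e\log2)/2}>0.97$, which gives part 3. ∎
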